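# One Item Queue Simulates Any Evaluation Policy on Gaussian Scores, with a Tight $\log^2 K$ Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic evaluation of $K$ models becomes much simpler if all models follow one queue of items and the policy only decides which model advances. We determine the worst-case cost of this restriction. For i.i.d. items, unit costs and Gaussian scores with any known covariance, every adaptive policy that chooses model–item pairs freely can be reproduced exactly in distribution by a queue policy. If the original makes $B\ge K$ evaluations on average, the queue policy makes $O(B\log^2K)$. The guarantee therefore covers every objective, including weighted Kendall's $\tau_\omega$, at all mean vectors simultaneously. The factor is optimal: even with additive item difficulties, there is a prior under which matching the expected $\tau_\omega$ takes $\Omega(B\log^2K)$ evaluations. For budgets above a polynomial in $K$ and a fourth-moment bound, the Gaussian guarantees transfer approximately to non-Gaussian scores with unknown covariance.

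## 1 Introduction

An evaluation campaign must choose which entries of a model–item score table to buy. Zouhar et al. (2026) pose this general problem and then restrict it: items are placed in a fixed order, and selecting a model evaluates it on its next item. All their algorithms work within this restriction. They support it by showing that, under additive item difficulties and for fixed sample sizes, maximal overlap minimizes the variance of a difference of two sample means.

That argument leaves open how much a good general policy could gain. Such a policy can exploit arbitrary correlations, use different items for different groups of models, and return to an item after seeing its scores. The obvious way to imitate it is to evaluate all models on each item it touches, which costs up to $K$ times more.

We show that, for Gaussian scores with known covariance, the true worst-case overhead is $\Theta(\log^2K)$. Under the assumptions of Section 3.1, we:

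- prove a lower bound of $\Omega(\log^2K)$ for the additive model and the objective $\tau_\omega$ of Zouhar et al., under a suitable prior (Theorem 1),
- show that every evaluation pattern carries less information, in all directions at once, than a nested pattern built without knowing the covariance (Theorem 2),
- deduce the main result, an exact online simulation of any policy with $O(\log^2K)$ overhead (Theorem 3),
- extend the simulation approximately to unknown score distributions with bounded fourth moments, for large budgets (Theorem 4).

## 2 Related Work

**Evaluation with correlated models.** Saad et al. (2023) study best-arm identification when any subset of arms can be queried on each new item. Tolochinsky et al. (2026) use low-rank predictions of the score table, and Kuang and Xia (2026) use selective queries on shared questions. These works analyze particular algorithms and objectives. We compare two entire classes of policies.

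**Nested and general designs.** Nested samples give a simple Gaussian likelihood (Anderson, 1957) and underlie multifidelity Monte Carlo (Peherstorfer et al., 2016). Schaden and Ullmann (2020) and Cowen-Breen et al. (2026) optimize over arbitrary subsets to estimate one linear functional. Closest to our question, Gorodetsky et al. (2024) convert subset allocations into nested ones and compare their variances numerically. We know of no earlier bound below $K$ that covers all functionals simultaneously or adaptive policies.

**Techniques.** Fixed Gaussian experiments are ordered in the sense of Blackwell (1953) by their information matrices (Hansen and Torgersen, 1974). Lemma 2 is a sequential form of this fact, using standard Gaussian splitting (see Dharamshi et al., 2023). Our heavy-tailed labels borrow from precision sampling (Andoni et al., 2011). The trace-exponential potential and its derandomization follow Ahlswede and Winter (2002) and Wigderson and Xiao (2008). The new step is Lemma 3, which controls all queue lengths with one potential.

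## 3 What Does a Common Queue Cost?

### 3.1 Problem statement

There are $K\ge2$ models. Item $x$ has a score vector $r_x=(r_{x,m})_{m\le K}$ with unknown mean $\mu\in\mathbb R^K$.

**Assumption 1: Random items.** The vectors $r_1,r_2,\dots$ are i.i.d.

**Assumption 2: Unit cost.** Revealing one score costs 1.

**Assumption 3: Gaussian scores.** We have $r_x\sim\mathcal N(\mu,\Sigma)$ for an arbitrary known $\Sigma\succ0$. Section 4.3 relaxes this.

A **general policy** repeatedly picks a new pair $\langle x,m\rangle$, using past scores and its own randomness, until it stops and gives an output. It has **budget** $B$ if it never makes more than $B$ evaluations. It is **one-pass** if it never returns to an item after leaving it, as in the protocol of Saad et al. (2023).

A **queue policy** picks only a model, which is evaluated on the first item it has not seen. A model's **queue length** is its number of evaluations. Both kinds of policy may process their data arbitrarily.

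Throughout, $C$ denotes a universal constant and $\preceq$ the positive semidefinite order.

### 3.2 Objective

The objective of Zouhar et al. is

$$\tau_\omega(\hat\mu,\mu)=\frac{\sum_{i<j}\omega_i\omega_j\,\mathrm{sign}(\mu_i-\mu_j)\,\mathrm{sign}(\hat\mu_i-\hat\mu_j)}{\sum_{i<j}\omega_i\omega_j},$$

mainly with $\omega_m=1/\mathrm{rank}_m^2$. We take the ranks to be the true ones.

We aim for a guarantee that does not depend on this choice. The **transcript** of a policy consists of its requests, the scores it receives and its output. A queue policy **simulates** $\pi$ within $\delta$ if it produces a synthetic transcript whose law is within total variation distance $\delta$ of the transcript of $\pi$, for every $\mu$. The simulation is **exact** if $\delta=0$.

Exact simulation preserves the distribution of $\tau_\omega$ for every weighting, as well as all error probabilities and coverage guarantees. Simulation within $\delta$ changes $\mathbb E\tau_\omega$ by at most $2\delta$.

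### 3.3 Lower bound

The additive model is $r_{x,m}=\mu_m+d_x+\varepsilon_{x,m}$. We take all $d_x$ and $\varepsilon_{x,m}$ to be independent standard normals.

**Theorem 1** (A queue can lose a factor $\log^2K$, proof in Appendix A): Consider the additive model with $K\ge10$ and $\omega_m=1/\mathrm{rank}_m^2$. Let $B$ be a positive multiple of $K-2$. There are a Gaussian prior on $\mu$ and a nonadaptive one-pass policy with budget $B$ whose expected $\tau_\omega$ exceeds by at least $0.1$ that of every queue policy with budget $10^{-4}B\ln^2K$.

Shared items help with differences between models, but separate items are better for averages over models. The prior makes the order of the top two models depend on such an average.

## 4 Algorithms

### 4.1 Algorithm: Nesting by random labels

Let $v_m=\Sigma^{1/2}e_m$. For a set $S$ of models, let $P_S$ be the orthogonal projection onto $\mathrm{span}\{v_m:m\in S\}$. If item $x$ is evaluated on the set $S_x$, the information matrix for $\theta=\Sigma^{-1/2}\mu$ is

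$$M=\sum_xP_{S_x}.$$

Given an integer budget $B\ge K$, define

$$b=\lceil B/K\rceil,\qquad L=\lceil\log_2K\rceil,\qquad \lambda_j=2^jb\ \ (j\ge0),\qquad \Lambda=\lambda_L,$$

and set $\lambda_{-1}=0$. For $1\le s\le K$, let $\ell(s)=L-\lceil\log_2s\rceil$. Then

$$B\le Kb\le\Lambda\le4B,\qquad \frac{\Lambda}{2s}\le\lambda_{\ell(s)}\le\frac\Lambda s.\tag{1}$$

Each item gets an independent **label** $J_x$, which equals $j$ with probability $1/\lambda_j$ for $1\le j\le L$ and is $0$ otherwise. The **level** of an evaluated item is $\min(J_x,\ell(|S_x|))$. Each model will receive a queue length proportional to $\lambda_j$, where $j$ is the highest level among its items.

Let $E_0=\mathbb R^K$. For $j\ge1$, let $E_j$ be the span of the $v_m$ over models evaluated on some item of level at least $j$. Let $Q_j$ project onto $E_j^\perp$, so that $0=Q_0\preceq Q_1\preceq\dots\preceq Q_{L+1}=I$. The nested pattern with lengths $\lambda_j$ has information

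$$F=\sum_{j=0}^L(\lambda_j-\lambda_{j-1})(I-Q_j).\tag{2}$$

**Theorem 2** (Nested patterns dominate, proof in Appendix A): For any $\Sigma\succ0$, any fixed sets with $\sum_x|S_x|\le B$ and any $g\ge8L$,

$$\Pr(M\preceq2gF)\ge1-6Ke^{-g/64}.$$

The nested pattern has expected size at most $Kb+BL$. Repeating it $2g=O(\log K)$ times gives the overhead $O(\log^2K)$. Bounding each level separately by a matrix Chernoff inequality would lose another logarithm.

### 4.2 Algorithm: Queue simulation

Every evaluation is equivalent to a measurement $y\sim\mathcal N(\langle q,\theta\rangle,1)$ along a known unit vector $q$, called its **direction** (Lemma 1). The simulator keeps a store $(W,z)$, consisting of a matrix and a vector, with two operations.

- **Deposit** a real measurement $(q,y)$: add $qq^\top$ to $W$ and $qy$ to $z$.
- **Withdraw** along $q$, allowed when $W\succeq qq^\top$: draw $y\sim\mathcal N(q^\top W^+z,\ 1-q^\top W^+q)$, then subtract $qq^\top$ from $W$ and $qy$ from $z$. Here $W^+$ is the pseudoinverse.

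The simulator runs $\pi$ on fictitious items and answers it by withdrawals. Every real evaluation is deposited. Extending a queue that is already long enough does nothing.

> **Input**: general policy $\pi$, budget $B$
> **Hyperparameter**: integer $g\ge8L$, with $\gamma=2g+1$
> **Output**: synthetic transcript
>
> 1. Set $W=0$ and $z=0$. Extend every queue to length $\gamma\lambda_0$.
> 2. Get the next request $\langle x,m\rangle$ of $\pi$, or return the transcript if $\pi$ stops. Suppose it is the $i$-th request on item $x$, with direction $q$.
> 3. Extend the queue of $m$ to length $\gamma\lambda_{\min(J_x,\ell(i))}$.
> 4. If $W\not\succeq qq^\top$, extend every queue to length $\gamma\Lambda$.
> 5. Withdraw along $q$, give the corresponding score to $\pi$, and go to step 2.

Algorithm 1: Queue simulation. Step 4 is a rarely used fallback.

**Theorem 3** (A common queue is universal, proof in Appendix A): Under Assumptions 1–3, let $\pi$ be any general policy.

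**(a)** If $\pi$ has budget $B\ge K$ and $0<\delta\le1/2$, a queue policy with budget $CB\ln^2(K/\delta)$ simulates it within $\delta$.

**(b)** If $\pi$ makes an almost surely finite number $T$ of evaluations, a queue policy simulates it exactly, with expected cost at most $C(\mathbb E_\mu T+K)\ln^2K$ for every $\mu$.

**(c)** If $\pi$ is one-pass with budget $B\ge K$, a queue policy with budget $CB\ln^2K$ simulates it exactly.

By Theorem 1, the order $\ln^2K$ is optimal in (c), and in (a) for fixed $\delta\le0.04$. It is also optimal in (b), because stopping an exact simulator at 25 times its expected cost bound gives a simulation within $0.04$.

### 4.3 Algorithm: Unknown score distributions

Algorithm 1 reads the real data only through averages over $L+1$ long blocks of items. This lets us estimate the covariance in a warmup and use a normal approximation.

**Theorem 4** (Transfer of Gaussian guarantees, proof in Appendix A): Keep Assumptions 1 and 2. Let the scores have any law with covariance $\Sigma\succ0$ and $\mathbb E\|\Sigma^{-1/2}(r_x-\mu)\|^4\le\beta$. Let $(\pi_{\Sigma'})_{\Sigma'\succ0}$ be a measurable family of general policies with budget

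$$B\ge CK\beta^{3/2}\delta^{-3}\ln^2K,\qquad 0<\delta\le1/2.$$

There is a queue policy with budget $CB\ln^2(K/\delta)$, not depending on the score law, that outputs a matrix $\Sigma'$ and a transcript. With probability at least $1-\delta$ over its warmup:

- $\Sigma/4\preceq\Sigma'\preceq\Sigma$, and
- the conditional law of the transcript is within total variation distance $\delta$ of that of $\pi_{\Sigma'}$ on $\mathcal N(\mu,\Sigma')$ scores.

Thus any guarantee that the Gaussian policies satisfy for all such $\Sigma'$ holds on the real scores, with extra failure probability at most $2\delta$.

## 5 Conclusion

For Gaussian scores with known covariance, the freedom to choose items as well as models is worth a factor $\Theta(\log^2K)$ in the worst case. The upper bound holds for every policy, objective and mean vector. Consequently, an algorithm designed for the general problem yields a queue algorithm, and a lower bound proved for queues yields a general lower bound, each up to this factor.

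## Limitations

The constants are large. For a few dozen models the trivial factor $K$ is better than our bound, and we report no experiments. The prior in Theorem 1 is deliberately adverse, and particular ranking problems may have smaller overhead. We target population means and do not model item features, repeated annotations or annotator drift. For policies that revisit items, we obtain exactness or a hard budget, but not both.

Theorem 4 matches performance on Gaussian scores. It cannot be strengthened to match every policy on arbitrary score laws, as the following example shows. Let $K\ge10$, and let each item be hard with probability $1/K$. All models score 1 on the other items. On hard items, model 1 scores 0 and each other model scores its own fixed, uniformly random bit.

A general policy can search for a hard item with model 1, and so learns all the bits with budget $3K$ and probability at least $1-e^{-2}$. Under a queue budget of $K^2/20$, at least half the models see at most $K/10$ items. With probability at least $0.9$ none of those items is hard, which leaves at least four bits unseen. The success probability is then below $0.2$, so the overhead is linear in $K$.

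## References

- Ahlswede and Winter (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*.
- Anderson (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *JASA*.
- Andoni, Krauthgamer and Onak (2011). Streaming algorithms via precision sampling. *FOCS*.
- Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Cowen-Breen et al. (2026). Multiple-prediction-powered inference. arXiv:2603.27414.
- Dharamshi et al. (2023). Generalized data thinning using sufficient statistics. arXiv:2303.12931.
- Gorodetsky, Jakeman and Eldred (2024). Grouped approximate control variate estimators. arXiv:2402.14736.
- Hansen and Torgersen (1974). Comparison of linear normal experiments. *Ann. Statist.*
- Kuang and Xia (2026). Anytime-valid model evaluation with selective queries. arXiv:2611.37108.
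- Peherstorfer, Willcox and Gunzburger (2016). Optimal model management for multifidelity Monte Carlo estimation. *SIAM J. Sci. Comput.*
- Saad, Blanchard and Verzelen (2023). Covariance adaptive best arm identification. arXiv:2306.02630.
- Schaden and Ullmann (2020). On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.*
- Tolochinsky, Tenzer and Romano (2026). Valid best-model identification for LLM evaluation via low-rank factorization. arXiv:2605.10405.
- Wigderson and Xiao (2008). Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory of Computing*.
- Zouhar, Kreutzer, Lavie, Kocmi, Post, Bojar and Sachan (2026). Dynamically allocating evaluation effort for model ranking. arXiv:2608.03437.

## A Proofs

We use three standard facts about symmetric matrices. The function $X\mapsto\operatorname{tr}e^X$ is convex, it is nondecreasing for $\preceq$, and it satisfies the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$. The Frobenius norm is $\|\cdot\|_F$.

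**Lemma 1** (Evaluations are linear measurements): Suppose item $x$ has been evaluated on $S$, and a policy requests $m\notin S$. Write $P_{S\cup\{m\}}-P_S=qq^\top$. Given the past, the new score is a known invertible affine function of a variable $y\sim\mathcal N(\langle q,\theta\rangle,1)$.

**Proof**: Write $r_{x,m}=\langle v_m,\theta+\xi_x\rangle$ with independent $\xi_x\sim\mathcal N(0,I)$, and put $y=\langle q,\theta+\xi_x\rangle$. Then

$$r_{x,m}=\langle P_Sv_m,\theta+\xi_x\rangle+\langle q,v_m\rangle y.$$

The first term is a known linear combination of earlier scores on $x$, and $\langle q,v_m\rangle\ne0$. By induction over evaluations, the components of the $\xi_x$ orthogonal to their observed spans remain independent standard Gaussians given the past. Since $q$ is orthogonal to the observed span, the claim follows. ■

In particular, the matrices $qq^\top$ of all evaluations sum to $\sum_xP_{S_x}$.

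**Lemma 2** (Withdrawals are exact): Let $\mathcal H$ consist of all labels, the random seed of $\pi$ and the synthetic transcript so far. Suppose that real evaluations are chosen as functions of $\mathcal H$ and that every withdrawal is allowed. Then the synthetic transcript has the law of the transcript of $\pi$ and is independent of the random labels.

**Proof**: The matrix $W$ is a function of $\mathcal H$. We show by induction that $z\sim\mathcal N(W\theta,W)$ given $\mathcal H$. A deposit preserves this, because by Lemma 1 its noise is independent of the entire past.

For a withdrawal, $W\succeq qq^\top$ implies $WW^+q=q$ and $q^\top W^+q\le1$. Given $\mathcal H$, the pair $(z,y)$ is Gaussian with

$$\mathbb Ey=\langle q,\theta\rangle,\qquad\operatorname{Var}y=1,\qquad\operatorname{Cov}(z,y)=q.$$

Hence $z-qy$ is independent of $y$ and has law $\mathcal N((W-qq^\top)\theta,\,W-qq^\top)$. The invariant therefore survives adding $y$ to $\mathcal H$. Each answer has the conditional law in Lemma 1, whatever the labels are. ■

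For the next lemma, define

$$V=\sum_{j=1}^{L+1}\frac{Q_j}{\lambda_j},\qquad\eta=\frac1{32},\qquad\Phi(M,V)=\operatorname{tr}e^{\eta V^{1/2}MV^{1/2}}=\operatorname{tr}e^{\eta M^{1/2}VM^{1/2}}.$$

The two expressions show that $\Phi$ is nondecreasing in each argument. On $E_k\cap E_{k+1}^\perp$, the matrix $F$ acts as $\lambda_k$ and $V$ acts as a number in $[1/(2\lambda_k),1/\lambda_k]$. The $Q_j$ commute with $V$. Therefore

$$V\preceq I/b,\qquad V^{-1}\preceq2F,\qquad\sum_{j=1}^{L+1}\frac{Q_jV^{-1}Q_j}{\lambda_j}=I.\tag{3}$$

**Lemma 3** (Adding one item): Let $g\ge8L$ and $0\preceq M\preceq gV^{-1}$. Add an item whose projection $P$ has rank $s\ge1$, with a fresh label $J$. Let $V_{\rm new}$ be the resulting value of $V$. Then

$$\mathbb E\,\Phi(M+P,V_{\rm new})\le\Big(1+\frac s\Lambda\Big)\Phi(M,V)+\frac sb\,e^{g/64}.$$

**Proof**: Write $M_+=M+P$, $\Phi=\Phi(M,V)$, $\Phi_+=\Phi(M_+,V)$ and $\ell=\ell(s)$. Set

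$$H=V^{1/2}M_+V^{1/2},\qquad G=M_+^{1/2}VM_+^{1/2},\qquad N=M_+^{1/2}e^{\eta G}M_+^{1/2}.$$

Since $V^{1/2}PV^{1/2}\preceq I$, we have $H\preceq2gI$ and $\Phi_+\le e^\eta\Phi$. Expanding the exponential gives $V^{1/2}NV^{1/2}=He^{\eta H}$. Finally, let

$$Z_j=\frac{PQ_jN^{1/2}}{\lambda_j},\qquad Z=\sum_{j=1}^{\ell}Z_j.$$

We bound the increase caused by adding $P$, and then the decrease caused by the label, both in terms of $\|Z\|_F^2$.

*Step 1 (increase).* Convexity gives $\Phi_+-\Phi\le\eta\operatorname{tr}(e^{\eta H}V^{1/2}PV^{1/2})$. For $h\ge0$ we have $e^{\eta h}\le e^{g/64}+(2/g)he^{\eta h}$, by considering $h\le g/2$ and $h>g/2$ separately. As $\operatorname{tr}(PV)\le s/b$, this yields

$$\Phi_+-\Phi\le\frac sb\,e^{g/64}+\frac{2\eta}g\|PVN^{1/2}\|_F^2.$$

Let $U=\sum_{j=\ell+1}^{L+1}Q_j/\lambda_j$, so that $PVN^{1/2}=Z+PUN^{1/2}$. By (1), $U\preceq I/\lambda_\ell\preceq(2s/\Lambda)I$. Hence $U^2\preceq(2s/\Lambda)U\preceq(2s/\Lambda)V$, and

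$$\|PUN^{1/2}\|_F^2\le\frac{2s}\Lambda\operatorname{tr}(NV)=\frac{2s}\Lambda\operatorname{tr}(He^{\eta H})\le\frac{4gs}\Lambda\Phi_+.$$

Using $\|X+Y\|_F^2\le2\|X\|_F^2+2\|Y\|_F^2$ and $16\eta e^\eta\le1$, we obtain

$$\Phi_+\le\Big(1+\frac s\Lambda\Big)\Phi+\frac sb\,e^{g/64}+\frac{4\eta}g\|Z\|_F^2.\tag{4}$$

*Step 2 (decrease).* No label increases any $Q_i$, so always $\Phi(M_+,V_{\rm new})\le\Phi_+$.

Suppose $J=j$ with $1\le j\le\ell$. Then $Q_j$ decreases by the projection onto the range of $Q_jP$. That projection dominates $Q_jPQ_j$, which is a contraction with the same range. Thus $V_{\rm new}\preceq V-Q_jPQ_j/\lambda_j$. Define

$$Y_j=\sqrt{\eta/\lambda_j}\;M_+^{1/2}Q_jP,\qquad A_j=I+Y_j^\top Y_j.$$

Then

$$\eta M_+^{1/2}V_{\rm new}M_+^{1/2}\preceq\eta G-Y_jY_j^\top\preceq\eta G-\ln(I+Y_jY_j^\top).$$

Golden–Thompson and the identity $(I+Y_jY_j^\top)^{-1}=I-Y_jA_j^{-1}Y_j^\top$ give

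$$\Phi(M_+,V_{\rm new})\le\Phi_+-\operatorname{tr}(e^{\eta G}Y_jA_j^{-1}Y_j^\top)=\Phi_+-\eta\lambda_j\operatorname{tr}(Z_j^\top A_j^{-1}Z_j).$$

This case has probability $1/\lambda_j$, so

$$\mathbb E\,\Phi(M_+,V_{\rm new})\le\Phi_+-\eta\sum_{j=1}^\ell\operatorname{tr}(Z_j^\top A_j^{-1}Z_j).\tag{5}$$

*Step 3 (combining the levels).* From $M_+\preceq2gV^{-1}$ and the identity in (3),

$$\sum_{j=1}^\ell A_j\preceq(L+2\eta g)I\preceq\frac g4I.$$

Apply Cauchy–Schwarz to $\|Z\|_F^2=\sum_j\langle A_j^{1/2}Z,A_j^{-1/2}Z_j\rangle$. This gives

$$\|Z\|_F^4\le\frac g4\|Z\|_F^2\sum_{j=1}^\ell\operatorname{tr}(Z_j^\top A_j^{-1}Z_j).$$

So the term subtracted in (5) is at least $(4\eta/g)\|Z\|_F^2$, which cancels the last term of (4). ■

**Lemma 4** (Cost of the labels): For an item with $s_x$ evaluations, let

$$c_x=\mathbf 1\{J_x\ge1\}\sum_{i=1}^{s_x}\min(\lambda_{J_x},\Lambda/i).$$

Then $\mathbb Ec_x\le s_xL$. If the $s_x$ are fixed and sum to at most $B$, then for every $t\ge0$,

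$$\Pr\Big(\sum_xc_x>\Lambda(3L+t)\Big)\le e^{-t}.$$

**Proof**: Each label $j\ge1$ contributes at most $s_x\lambda_j/\lambda_j$ to the mean. Given $J_x=j\ge1$, put $a=s_x\lambda_j/\Lambda$. Then

$$\frac{c_x}\Lambda\le\int_0^{s_x}\min\Big(\frac{\lambda_j}\Lambda,\frac1u\Big)\,du,$$

which equals $a$ if $a\le1$ and $1+\ln a$ otherwise. In both cases $e^{c_x/\Lambda}\le1+3a$. Hence $\mathbb Ee^{c_x/\Lambda}\le1+3s_xL/\Lambda$. Independence gives $\mathbb Ee^{\sum_xc_x/\Lambda}\le e^{3L}$, and Markov's inequality finishes the proof. ■

**Theorem 1** (A queue can lose a factor $\log^2K$).

**Proof**: Let $k=K-2$ and $\alpha^2=200/B$. Draw independently $a\sim\mathcal N(0,\alpha^2)$ and $\zeta\sim\mathcal N(0,\rho^2(I-\mathbf 1\mathbf 1^\top/k))$ in $\mathbb R^k$. Set

$$\mu_m=-hm+a+\zeta_m\quad(m\le k),\qquad\mu_{k+1}=\frac a{\ln k},\qquad\mu_{k+2}=-\frac a{\ln k}.$$

We fix $\rho$ below. We then take $h$ so large that, with probability at least $0.999$, the last two models are the best two and the others follow in index order. The order of the two leaders is given by the sign of $a$.

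Inverting the top pair lowers $\tau_\omega$ by a constant $\kappa\ge0.6$, because its weight is $1/4$ and $\sum_{i<j}(ij)^{-2}\le\pi^4/120$. Reporting a tie is equivalent in expectation to a fair guess.

*General policy.* Evaluate each model $m\le k$ on $B/k$ items used for no other model. The average of all values $r_{x,m}+hm$ is $a$ plus independent $\mathcal N(0,2/B)$ noise. Its sign is wrong with probability $\arctan(0.1)/\pi<0.032$. Ranking the leaders by this sign, followed by the others in index order, gives

$$\mathbb E\tau_\omega\ge1-0.032\kappa-0.002.\tag{6}$$

*Queue policy.* Let its budget be $B'\le10^{-4}B\ln^2K$. Adaptive choices do not alter the likelihood. The posterior of $(a,\zeta)$ is therefore Gaussian, with precision equal to the prior precision plus the information of the realized pattern. We exhibit a direction in which this precision is small.

Sort models $1,\dots,k$ by decreasing final queue length, and let $u_m$ be the natural logarithm of the position of $m$. Their average is $\bar u=(\ln k!)/k$, which satisfies $0.4\ln K\le\ln k-1\le\bar u\le\ln k$. Move $a$ by $\bar u$ and each $\zeta_m$ by $u_m-\bar u$. This moves $\mu_m$ by $u_m$ for $m\le k$, and moves the leaders by amounts $u_{k+1},u_{k+2}\in[-1,1]$.

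An item evaluated on $S$ contributes the following information in this direction:

$$u_S^\top(I+\mathbf 1\mathbf 1^\top)^{-1}u_S=\min_d\Big(d^2+\sum_{m\in S}(u_m-d)^2\Big).$$

Under a queue policy, $S$ consists of the first $t$ sorted models and at most two leaders. If $t=0$, the choice $d=0$ gives at most $|S|$. Otherwise $d=\ln t$ gives at most

$$\ln^2t+\sum_{i\le t}\ln^2(t/i)+2(1+\ln t)^2\le t+2t+3t,$$

where the sum is bounded using $\int_0^1\ln^2y\,dy=2$. The total information is thus at most $6B'\le\bar u^2B/250$.

Choose $\rho$ so that $\sum_{m\le k}(u_m-\bar u)^2/\rho^2\le\bar u^2B/1000$. This condition does not depend on the sorting. The posterior precision in our direction is then at most

$$\bar u^2B\Big(\frac1{200}+\frac1{1000}+\frac1{250}\Big)=\frac{2\bar u^2}{\alpha^2}.$$

By Cauchy–Schwarz, the posterior variance of $a$ is at least $\alpha^2/2$ on every run.

Now give the policy a further Gaussian observation of $a$ that brings this variance to exactly $\alpha^2/2$. This can only help it. With $\hat a$ the new posterior mean, $a-\hat a\sim\mathcal N(0,\alpha^2/2)$ is independent of the data. Dividing characteristic functions shows that $\hat a\sim\mathcal N(0,\alpha^2/2)$. The best guess of the sign of $a$ is the sign of $\hat a$, which is wrong with probability $1/4$. Hence $\mathbb E\tau_\omega\le1-0.249\kappa$. The gap to (6) is at least $0.217\kappa-0.002>0.1$. ■

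**Theorem 2** (Nested patterns dominate).

**Proof**: Add the items one at a time, and freeze the process as soon as $M\preceq gV^{-1}$ fails. Initially $\Phi=K$. The bound of Lemma 3 holds at every step, trivially so after freezing. Since $B/\Lambda\le1$ and $B/b\le K$, the final potential satisfies

$$\mathbb E\Phi\le e\,(K+Ke^{g/64})\le6Ke^{g/64}.$$

A frozen process has $\Phi\ge e^{g/32}$, so freezing has probability at most $6Ke^{-g/64}$. Otherwise $M\preceq gV^{-1}\preceq2gF$ by (3). ■

**Theorem 3** (A common queue is universal).

**Proof**: Consider Algorithm 1 for a policy with budget $B$. Let $M_t$ and $F_t$ be the matrices of Section 4.1 for the first $t$ requests. Let $M'$ be the information of the real evaluations made so far.

Before the $t$-th withdrawal, $W=M'-M_{t-1}$. That withdrawal is therefore allowed exactly when $M_t\preceq M'$. If the fallback is used, then $M'=\gamma\Lambda I\succeq BI\succeq M_t$. So all withdrawals are allowed, and Lemma 2 applies. In particular, we may condition on the whole synthetic transcript without changing the law of the labels.

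After $t$ requests, each model evaluated on an item of level at least $j$ has queue length at least $\gamma\lambda_j$, because $\ell$ is nonincreasing. Each real item at a position in $(\gamma\lambda_{j-1},\gamma\lambda_j]$ thus contributes at least $I-Q_j$. By (2), $M'\succeq\gamma F_t$ from then on.

Apply Theorem 2 at each of the times $t_0=0,b,\dots,(K-1)b$ that the transcript reaches. With probability at least $1-6K^2e^{-g/64}$, all of them satisfy $M_{t_0}\preceq2gF_{t_0}$. Since $F_{t_0}\succeq bI$, for $t_0<t\le t_0+b$ we then have

$$M_t\preceq M_{t_0}+bI\preceq\gamma F_{t_0}\preceq M',$$

so the fallback is never used. Steps 1 and 3 together cost at most $\gamma(\Lambda+\sum_xc_x)$, by (1).

*Part (a).* Take $g=\lceil64\ln(12K^2/\delta)\rceil\ge8L$. The fallback has probability at most $\delta/2$. By Lemma 4, the total cost exceeds

$$\gamma\Lambda\big(1+3L+\ln(2/\delta)\big)\le CB\ln^2(K/\delta)$$

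with probability at most $\delta$. Abort before any extension that would exceed this budget.

*Part (b).* Take $g$ as in (a) with $\delta=1/K$. Work in epochs with budgets $B_n=2^nK$ for $n\ge0$. Start epoch $n+1$ when request number $B_n+1$ arrives. Each epoch uses fresh labels, performs its own warmup extensions and reapplies step 3 to all earlier requests. The store and the queues carry over.

Lemma 2 still gives exactness. Given the transcript, the expected cost of epoch $n$, with its own value of $\Lambda$, is at most

$$\gamma(\Lambda+B_nL)+\frac1K\cdot K\gamma\Lambda\le CB_n\ln^2K.$$

The budgets of the epochs that are started sum to at most $4T+K$.

*Part (c).* Take $g=\lceil64\ln(9K)\rceil\ge8L$ and replace step 3 by a deterministic rule. When $\pi$ leaves an item, choose its label to minimize

$$\Psi=\frac{e^{-t/\Lambda}\,\Phi(M,V)}{Ke^{g/64}}+\frac{\sum_xc_x}{BL}.$$

All quantities here refer to the finished items, and $t$ counts their evaluations. Then extend the queues of the item's models to $\gamma\lambda_j$, where $j$ is its level. This costs at most $\gamma c_x$.

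Initially $\Psi\le1$. While $M\preceq gV^{-1}$, Lemmas 3 and 4 show that a random label raises $\Psi$ by at most $2s_x/B$ in expectation. The minimizing label does no worse, so $\Psi\le3$. This gives $\Phi\le3eKe^{g/64}\le e^{g/32}$, which implies $M\preceq gV^{-1}$ and continues the induction.

The one unfinished item adds at most $I\preceq F$ to the information. The total is thus at most $\gamma F\preceq M'$, and the fallback is never used. The chosen labels are functions of the synthetic history, so Lemma 2 gives exactness. Finally, $\Psi\le3$ bounds the cost by $\gamma(\Lambda+3BL)\le CB\ln^2K$. ■

**Theorem 4** (Transfer of Gaussian guarantees).

**Proof**: Evaluate all models on the first $2b$ items, at cost at most $4B$. Set

$$\hat\Sigma=\frac1{2b}\sum_{i=1}^b(r_{2i}-r_{2i-1})(r_{2i}-r_{2i-1})^\top,\qquad\Sigma'=\hat\Sigma/2.$$

The summands are independent and $\hat\Sigma$ is unbiased, so $\mathbb E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F^2\le4\beta/b$. With probability at least $1-\delta$, this norm is at most $\epsilon=2\sqrt{\beta/(b\delta)}\le1/2$. Condition on such a warmup. Then $\Sigma/4\preceq\Sigma'\preceq\Sigma$. (On a warmup with singular $\hat\Sigma$, the policy simply stops.)

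Consider the simulator of Theorem 3(a) for $\pi_{\Sigma'}$, with covariance $\Sigma'$ and error $\delta/2$. It extends queues by whole blocks of sizes $n_j=\gamma(\lambda_j-\lambda_{j-1})\ge b$, for $0\le j\le L$. All items in a block receive the same models in the same order. By linearity, the deposits depend only on the block averages. On Gaussian scores these are independent with laws $\mathcal N(\mu,\Sigma'/n_j)$.

Replace the $j$-th block average by the average over a block of $n=4n_j$ real items, plus an independent $\mathcal N(0,\hat\Sigma/n)$ vector. Place these real blocks consecutively after the warmup, and reveal coordinates only when the simulator needs them. This is a queue policy that costs four times as much as the simulator.

It remains to compare the two laws of a block average. After an affine change of variables they are the laws of

$$n^{-1/2}\sum_{i=1}^nw_i+\xi\qquad\text{and}\qquad n^{-1/2}\sum_{i=1}^n\xi_i+\xi,$$

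where $\xi$ and the $\xi_i$ are independent standard Gaussians and $w_i=\hat\Sigma^{-1/2}(r_i-\mu)$. We have $\|\operatorname{Cov}w_i-I\|_F\le2\epsilon$. Since $\beta\ge K^2$, both $\mathbb E\|w_i\|^3$ and $\mathbb E\|\xi_i\|^3$ are at most $3\beta^{3/4}$.

For a Borel set $D$, let $f(y)=\Pr(y+\xi\in D)$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives, for symmetric $\Delta$ and any vector $w$,

$$|\langle\nabla^2f,\Delta\rangle|\le\sqrt2\,\|\Delta\|_F,\qquad|\partial_w^3f|\le\sqrt6\,\|w\|^3.$$

Following Lindeberg's method, replace the $w_i$ by the $\xi_i$ one at a time and expand $f$ to second order. The first-order terms vanish in expectation. The second-order terms total at most $\sqrt2\,\epsilon$, and the remainders total at most $\sqrt6\,\beta^{3/4}/\sqrt n$.

Summing over the independent blocks, the total variation distance is at most

$$(L+1)\big(\sqrt2\,\epsilon+\sqrt6\,\beta^{3/4}/\sqrt b\big),$$

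which is at most $\delta/2$ by the assumption on $B$. The transcript is the same randomized function of the block averages in both cases. Adding the simulator's own error $\delta/2$ completes the proof. ■
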